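# When Crosses Are Optimal: Sharp Asymptotics for Nonadaptive Exact Completion of Incoherent Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's Cross scheme completes a low-rank tensor from a small subtensor and a few fibers through it. We compare it with every nonadaptive sampling design. Consider tensors of fixed order $d\ge2$, dimensions $p=p_1\ge\dots\ge p_d$ and Tucker rank $(r,\dots,r)$, with $\rho$-incoherent matricizations. Suppose that the dimensions are polynomially related, $\rho$ is bounded away from 1, $\rho r\to\infty$, $\delta\to0$ and $\rho r\log(1/\delta)=p^{o(1)}$. We prove that the least number of entries allowing exact recovery with probability $1-\delta$ is
$$(1+o(1))\,\rho r\log(r/\delta)\,T(\theta),\qquad \theta=\frac{\log(p/\delta)}{\log(r/\delta)},$$
where $T(\theta)$ is the sum of the $\min\{\theta,d\}$ largest dimensions, interpolated linearly. A random Cross is therefore optimal, including the leading constant, when $\theta\ge d$. When $\theta<d$, the optimum is attained by a new scheme with shorter arms and an efficient decoder. If moreover $\delta=p^{-o(1)}$, the cross shape is necessary: every successful design of size $o(\rho rp\log p)$ puts nearly the optimal number of entries on fibers through one small subtensor. We also give bounds for fixed and for large ranks.

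## 1. Introduction

Large multiway arrays can often be read only in part, and the analyst may be free to choose the part. For arrays of low Tucker rank, Zhang (2019) proposed to read a subtensor, the *body*, and several fibers through it, the *arms*. If certain submatrices have full rank, this Cross scheme recovers the tensor from exactly as many entries as there are degrees of freedom, namely $r^d+\sum_t r(p_t-r)$.

A design that is fixed in advance must oversample to secure the rank condition. For $\rho$-incoherent tensors of order three, Theorem 4 of Zhang (2019) gives success with probability $1-\delta$ from about $64\rho r\log(r/\delta)$ random fibers per mode. Counting degrees of freedom does not tell us whether another design could do much better.

The known lower bounds mostly concern uniform sampling. Candès and Tao (2010) showed that $p\times p$ matrices need about $\rho rp\log(p/\delta)$ uniform entries, and the order $\rho rp\log p$ is now known to suffice; see, e.g., Hariri (2026). Krishnamurthy and Singh (2013) extended the lower bound to tensors with incoherent factors. Hamaguchi and Tanigawa (2024) studied uniform sampling of generic tensors. These bounds do not hold for arbitrary designs, since a Cross avoids the factor $\log p$. Krishnamurthy and Singh (2014) did prove a lower bound for all nonadaptive designs, but for matrices with an unrestricted row space, where a constant fraction of the entries is needed.

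This paper asks for the best possible nonadaptive design on Zhang's class. There is a reason to expect that Cross is wasteful. An arm entry helps to determine one row of one factor, whereas an entry in general position can help $d$ rows. On the other hand, all slices of a Cross use the same fibers, so they succeed or fail together. We show that the balance between these effects is governed by the number $\theta$. In the asymptotic regime of the abstract, we prove the following.

1. Every design pays $\rho r\log(r/\delta)$ entries per index in the $\theta$ largest modes, and the remaining modes can be had for free (Theorems 1 and 2).
2. For equal dimensions and $\delta=p^{-\beta}$, a Cross with a small body can be asymptotically optimal exactly when $\beta\le1/(d-1)$. For larger $\beta$, our scheme saves the factor $d\beta/(1+\beta)$, and no design saves more.
3. When $\delta=p^{-o(1)}$, a successful design of size $o(\rho rp\log p)$ must contain a large part that is shaped like a cross (Theorem 3).

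Several ingredients come from earlier work. Reconstruction from fibers and a subtensor is due to Caiafa and Cichocki (2010) and Zhang (2019). The quantity $\rho r\log(r/\delta)$ is familiar from upper bounds for column sampling (Gittens, 2011; Balcan and Zhang, 2016). Xu, Jin and Zhou (2015) and Cai et al. (2023) combined column sampling with random entries. Haselby et al. (2024) and Luo et al. (2026) gave other nonadaptive tensor designs of nearly linear size. Our decoder uses peeling, as in erasure codes (Luby et al., 2001). Our lower bound starts from the observation of Candès and Tao that a row which misses a block leaves a parameter free. The new step is to control this event for arbitrarily dependent sampling patterns. To our knowledge, the sharp formula is new even for matrices.

Section 2 presents the sampling scheme and its decoder. Section 3 states the lower bounds, and Section 4 discusses their scope. All proofs are in the supplement.

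## 2. Shortened Cross Measurements and Completion: Methodology

### 2.1. Notation and Preliminaries

Let $\mathbf X\in\mathbb R^{p_1\times\dots\times p_d}$ with $p=p_1\ge\dots\ge p_d$, and put $P_t=\prod_{s\ne t}p_s$. A mode-$t$ *slice* fixes the $t$-th coordinate, and a mode-$t$ *fiber* fixes all the others. The matricization $\mathcal M_t(\mathbf X)\in\mathbb R^{p_t\times P_t}$ has the mode-$t$ fibers as its columns. We write $U[E]$ for the rows of a matrix $U$ indexed by $E$.

Let $\mathcal F$ be the class of tensors whose matricizations all have rank $r$, with left and right singular vector matrices $U_t,V_t$ satisfying
$$p_t\max_i\|U_t[i]\|^2\le a,\qquad P_t\max_\xi\|V_t[\xi]\|^2\le a,\qquad a:=\rho r.\tag{2.1}$$
For $d=3$ these are the incoherence conditions of Theorem 4 in Zhang (2019), with equal ranks.

A *design of size $n$* is a random set $\mathbf\Omega$ of at most $n$ positions, drawn independently of $\mathbf X$. It is *$\delta$-valid* if some measurable, possibly randomized, decoder satisfies
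$$\mathbb P\{\hat{\mathbf X}(\mathbf\Omega,\mathbf X_{\mathbf\Omega})=\mathbf X\}\ge1-\delta\quad\text{for every }\mathbf X\in\mathcal F.$$
The design and the decoder may depend on all parameters, and computation is unrestricted. Let $n^*$ be the least size of a $\delta$-valid design. Define
$$L=\log\frac r\delta,\qquad\theta=\frac{\log(p/\delta)}{L},\qquad T(\theta)=\sum_{t=1}^dy_tp_t,\qquad y_t=\min\{1,(\theta-t+1)_+\}.$$
For example, $T(2.5)=p_1+p_2+p_3/2$ when $d\ge3$.

Our sharp results hold in the following regime.

**Condition A.** The numbers $d\ge2$, $\rho_0>1$ and $\kappa>0$ are fixed, and $p\to\infty$ with
$$\rho\ge\rho_0,\qquad p_d\ge p^\kappa,\qquad a\to\infty,\qquad\delta\to0,\qquad a\log(1/\delta)=p^{o(1)}.$$

The limits $a\to\infty$ and $\delta\to0$ may be arbitrarily slow.

### 2.2. Shortened Cross Measurements

Fix $\varepsilon\in(0,1/2)$ and set
$$\gamma=(1-\varepsilon)^{-4d},\qquad m=\lceil4aL/\varepsilon^2\rceil,\qquad g=\lceil\gamma aL\rceil.$$
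Order the indices of each mode uniformly at random, and let $\Omega_t$ be the first $m$ indices of mode $t$. Read the body $\prod_t\Omega_t$. Let $\Xi_t$ consist of $g$ independent uniform draws from $\prod_{s\ne t}\Omega_s$.

If $\theta\ge d$, put $D_t=\{1,\dots,p_t\}$ and read the mode-$t$ fibers indexed by $\Xi_t$. This is Zhang's random Cross.

If $\theta<d$, put $\ell=p_{\lceil\theta\rceil}$ and $\ell_t=\min\{p_t,\ell\}$. Let $A_t$ and $B_t$ be the first $\lceil\varepsilon\ell_t\rceil$ and the first $\ell_t$ indices, and let $D_t=A_t\cup B_t^c$. Then read two further sets of entries.

- *Shortened arms.* Read the mode-$t$ fibers indexed by $\Xi_t$, but only at the indices in $D_t$.
- *Scattered entries.* Select each position of $\prod_tB_t$ independently with probability
$$\nu=\frac{\gamma a\ell\log(p/\delta)}{\prod_t\ell_t}.$$
Read the selected positions, unless their number exceeds $1+\varepsilon$ times its mean.

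Under Condition A, we have $\Omega_t\subseteq A_t$ and $\nu\le1$ for large $p$.

### 2.3. Recovery Algorithm

- **(Step 1: Factors)** Choose $r$ linearly independent columns of the observed $D_t\times\Xi_t$ arm matrix. They form $W_t[D_t]$, where $W_t\in\mathbb R^{p_t\times r}$ consists of the corresponding full fibers.
- **(Step 2: Core)** Compute
$$\mathbf S=\mathbf X_{[\Omega_1,\dots,\Omega_d]}\times_1W_1[\Omega_1]^\dagger\cdots\times_dW_d[\Omega_d]^\dagger.$$
If $\theta\ge d$, go to Step 5.
- **(Step 3: First pass)** For each $t$ and $i\in B_t\setminus A_t$, take the scattered entries of slice $i$ whose other coordinates lie in the sets $A_s$. Each gives a linear equation for $W_t[i]$. Solve these equations if they have rank $r$. Let $G_t$ consist of $A_t$ and the indices solved in this way.
- **(Step 4: Second pass)** Solve for the remaining rows in the same way, with $G_s$ in place of $A_s$.
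- **(Step 5: Assembling)** Return $\mathbf S\times_1W_1\cdots\times_dW_d$.

**Theorem 1 (Upper bound).** *Assume Condition A and fix $\varepsilon\in(0,1/2)$. For large $p$, the design of Section 2.2 is $\delta$-valid with this decoder. Its size is at most $(1+C\varepsilon)\,aL\,T(\theta)$, where $C$ depends only on $d$.*

The saving arises in the second pass. Almost all rows are known by then, so a scattered entry is available to whichever of its $d$ slices needs it.

## 3. Theoretical Analysis

Our main result is that no nonadaptive design improves on Theorem 1.

**Theorem 2 (Lower bound).** *Under Condition A, every $\delta$-valid design has size at least $(1-o(1))\,aL\,T(\theta)$. Consequently,*
$$n^*=(1+o(1))\,\rho r\log(r/\delta)\,T(\theta).$$

**Remark 1.** For equal dimensions the formula reads
$$n^*=(1+o(1))\,\rho rp\,\min\{d\log(r/\delta),\ \log(p/\delta)\}.$$
By comparison, a $\delta$-valid Cross with prescribed numbers of arms and body sides $o(p)$ has size at least $(1-o(1))aL\sum_tp_t$; see the end of Section A.2. This gives the second claim of the introduction.

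Theorem 2 also applies to noisy completion whenever the error guarantee vanishes with the noise, as in Theorem 4 of Zhang (2019).

The next result shows that at moderate confidence levels, long arms are the only way to avoid the factor $\log p$.

**Theorem 3 (Necessity of arms).** *Assume Condition A and $\delta=p^{-o(1)}$. Consider $\delta$-valid designs of size $o(ap\log p)$, and fix $\zeta>0$. With probability tending to one, there are index sets $H_1,\dots,H_d$ of size $p^{o(1)}$ such that at least $(1-\zeta)n^*$ sampled positions lie on fibers through $H_1\times\dots\times H_d$.*

In particular, an asymptotically optimal design in this regime is contained in a Cross with a small body, apart from an arbitrarily small fraction of its entries.

We now give two results outside Condition A. For fixed rank, let
$$\varphi(g)=\sum_{k=1}^r(-1)^{k-1}\binom rk\Big(1-\frac ka\Big)^g.$$
This is the probability that $g$ independent draws miss at least one of $r$ coupons, each of probability $1/a$.

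**Theorem 4 (Fixed rank).** *Fix $d\ge2$, $r$, $\rho>1$, $\delta\in(0,1)$ and a positive integer $g$, and let $p_d\to\infty$.*

1. *If $\varphi(g)>d\delta$, then $n^*\ge(g+1-o(1))\sum_tp_t$.*
2. *If $\varphi(g)<\delta/d$, then a random Cross with $g$ arms per mode and a body of bounded size is $\delta$-valid. Hence $n^*\le(g+o(1))\sum_tp_t$.*

**Remark 2.** Take $d=r=3$, $\rho=2$ and $\delta=0.01$. Then $\varphi(25)>0.03$ and $\varphi(38)<0.003$. Asymptotically, every design needs 26 entries per index, and Cross succeeds with 38. Counting degrees of freedom gives only 3.

For large ranks the core contributes a second term.

**Theorem 5 (Large rank).** *Fix $d\ge2$ and $\rho_0>1$. There are constants $c,C>0$ such that, whenever $\rho\ge\rho_0$, $r\ge d$, $\delta\le1/10$ and $p_d\ge CaL$,*
$$c\,(ap+a^d)L\le n^*\le C\,(ap+a^d)L.$$

For $d=3$, the guarantee in Zhang (2019) uses a body with order $a^3L^3$ entries. Theorem 5 reduces this term to $a^3L$ and shows that the resulting total has the optimal order.

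## 4. Discussions

Under Condition A, $n^*$ exceeds the degrees of freedom by a factor of order $\rho\log(r/\delta)$. One round of feedback removes this factor. Read a random square submatrix of side $\lceil a\log(2dr/\delta)\rceil$ from each matricization. By Lemma 2 below, all of these have rank $r$ with probability at least $1-\delta$. Choose a nonsingular $r\times r$ submatrix of each. Then read the fibers given by its columns, and the body given by the chosen rows. Steps 1, 2 and 5 recover the tensor from the degrees of freedom plus $O(a^2L^2)$ entries.

We have not determined the leading constant when $r$ is a power of $p$, or when $a$ is fixed and $\delta$ is polynomially small. We also leave open unequal ranks and the behavior of the shortened Cross under noise.

# Supplement

## A. Proofs

Lemmas 1–5 are stated in Section B. Throughout, $\psi(x)=1-e^{-x}$. This function is increasing and concave, and $\psi(x)\ge\frac12\min\{1,x\}$ for $x\ge0$.

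### A.1. Proof of Theorem 1

For a set $E$ of mode-$t$ indices, write $w(E)=p_t\lambda_{\min}(U_t[E]^\top U_t[E])$.

*(Step 1.)* By Lemma 1, a uniformly random set $E$ of given size at least $m$ satisfies $w(E)\ge(1-\varepsilon)|E|$, except with probability $re^{-2L}=o(\delta)$. Condition on orderings for which this holds for all the sets $\Omega_t,A_t,B_t$.

By Lemmas 2 and 3, the matrix $V_t[\Xi_t]$ has rank $r$, except with probability
$$r\exp\{-g(1-\varepsilon)^{d-1}/a\}\le re^{-(1+\varepsilon)L}=o(\delta).$$
Since $\Omega_t\subseteq D_t$, the arm matrix then has rank $r$, and $W_t=U_tR_t$ with $R_t$ invertible. Hence $W_t[\Omega_t]$ has rank $r$, and the computed core satisfies $\mathbf X=\mathbf S\times_1W_1\cdots\times_dW_d$. If $\theta\ge d$, the size is at most $m^d+g\sum_tp_t$ with $m^d=p^{o(1)}$, and the proof is complete.

*(Step 2.)* Let $\theta<d$. The number of scattered positions is binomial with mean at least $p^\kappa$. It exceeds $1+\varepsilon$ times its mean with probability $o(\delta)$, so we may analyze the sample without truncation.

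We have $\mathcal M_t(\mathbf X)=W_tZ_t^\top$, where $Z_t$ is $V_t$ times an invertible matrix. The row $Z_t[\xi]$ can be computed from $\mathbf S$ and the rows $W_s[\xi_s]$, $s\ne t$. A linear system in either pass therefore has rank $r$ exactly when the corresponding rows of $V_t$ span $\mathbb R^r$. Note also that
$$\nu\prod_{s\ne t}\ell_s\ge\gamma a\log(p/\delta).$$

By Lemmas 2 and 3, an index fails in the first pass with probability at most
$$r\exp\{-\gamma(\varepsilon(1-\varepsilon))^{d-1}\log(p/\delta)\}.$$
This is at most $\varepsilon$ for large $p$, because $r=p^{o(1)}$. Different indices of one mode use disjoint positions, so they fail independently. Lemma 1 now gives $w(G_t)\ge(1-\varepsilon)^3\ell_t$, except with probability
$$r\exp\{-\varepsilon^2(1-\varepsilon)^2\ell_t/(2a)\}=o(\delta).$$

*(Step 3.)* Fix $i\in B_t\setminus A_t$. The sets $G_s$ with $s\ne t$ depend only on positions whose $t$-th coordinate lies in $A_t$. They are therefore independent of the scattered sample in slice $i$. Given such sets satisfying the bound of Step 2, the second-pass system for $i$ has rank less than $r$ with probability at most
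$$r\exp\{-\gamma(1-\varepsilon)^{3(d-1)}\log(p/\delta)\}\le r(\delta/p)^{1+\varepsilon}.$$
The sum over at most $dp$ slices is $o(\delta)$. Thus the design is $\delta$-valid.

*(Step 4.)* The size is at most
$$m^d+g\sum_t\big(p_t-\ell_t+\lceil\varepsilon\ell_t\rceil\big)+(1+\varepsilon)\gamma aL\theta\ell.$$
Since $\theta\ell+\sum_t(p_t-\ell_t)=T(\theta)\ge p$, the claimed bound follows. $\square$

### A.2. The Hard Tensors

Put $a_j=(1-\varepsilon)^{2d+j}a$ for $j=0,1,2,3$. Take $\varepsilon<1/2$ small enough, depending on $d$ and $\rho_0$, that $a_3\ge r$.

Fix a target mode $t$ and another mode $t'$. The construction has two parameters, a number $q\le r$ of *colors* and a probability $\omega\in(0,1)$. Put $\pi=1/(a_0\omega^{d-2})$. We use two choices.

- **Choice I**, for large $a$: $\omega=\varepsilon$ and $q=\lceil\varepsilon^{d+1}r\rceil$. Then $q\le\varepsilon^da_0$, so $q\pi\le\varepsilon^2$.
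- **Choice II**, for any $a$: $\omega=(1-\varepsilon)^{1/d}$ and $q=r$. Then $q\pi\le r/a_1<1$.

The indices outside mode $t$ receive independent random *labels*. An index of mode $t'$ is *active* for at most one color, each color having probability $\pi$. An index of any other mode is active for each color independently with probability $\omega$.

Define matrices $F_s\in\mathbb R^{p_s\times r}$ whose entries have independent uniform signs and the following absolute values.

- In mode $t$, the squared entries are independent and uniform on $[1-\varepsilon,1]$.
- In mode $t'$, an index that is active for $c$ has $\pi^{-1/2}$ in column $c$ and zero elsewhere. An index with no color has zero in the first $q$ columns and 1 in the rest.
- In any other mode, column $c\le q$ holds $\omega^{-1/2}$ if the index is active for $c$, and zero otherwise. The remaining columns hold 1.

Let $\mathbf X=\sum_{c=1}^rF_1[:,c]\otimes\dots\otimes F_d[:,c]$. Write $\mathbb P_t$ for the joint law of this tensor and an independent design.

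We check the hypotheses of Lemma 4. The rows have diagonal second moment matrices, with diagonal entries at least $1-\varepsilon$. Squared row norms are at most $r$ in mode $t$, at most $\max\{1/\pi,r\}$ in mode $t'$, and at most $q/\omega+r-q$ in the other modes. For a fiber along $t'$, the sum in (B.1) is at most $q\omega^{2-d}+r-q$. For any other fiber it is at most $\max\{\pi^{-1}\omega^{2-d},r\}$. Under either choice, all these quantities are at most $a_0$. Hence all $F_s$ have rank $r$ and $\mathbf X\in\mathcal F$, except with probability
$$\eta=dr\exp\{-\varepsilon^2p_d/(2a)\}.$$
Under Condition A, $\eta\le\delta$ for large $p$.

Call a position *$c$-active* if all its coordinates outside mode $t$ are active for $c$. This has probability $1/a_0$. A mode-$t$ slice *misses $c$* if none of its sampled positions is $c$-active. Let $M_t$ be the event that some mode-$t$ slice misses some color. We claim that every $\delta$-valid design satisfies
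$$\mathbb P_t(M_t)\le\delta+\eta.\tag{A.1}$$

To see this, fix $i$ and $c$, and condition on everything except $F_t[i,c]$. If slice $i$ misses $c$, the observations do not depend on $F_t[i,c]$. If also $F_s[:,c]\ne0$ for all $s\ne t$, then $\mathbf X$ is an injective function of this atomless variable. The decoder is then wrong almost surely. Taking the union over $(i,c)$ proves (A.1).

By Lemma 5, a slice with $h$ sampled positions misses some color with probability at least
$$\psi\big(q(1-1/a_0)^h\big).\tag{A.2}$$

This already proves the assertion about Cross designs in Remark 1. If there are $g_t$ arms in mode $t$, a mode-$t$ slice outside the body has $g_t$ sampled positions. With Choice II, (A.1) and (A.2) give $r(1-1/a_0)^{g_t}\le4\delta$. Since $\varepsilon$ is arbitrary, $g_t\ge(1-o(1))aL$ in every mode that has such a slice.

### A.3. Few Slices Can Be Undersampled

Fix a realization of $\mathbf\Omega$. The *degree* of an index is the number of sampled positions containing it. Given a threshold $\Delta$, call an index a *hub* if its degree exceeds $\Delta$, and *light* otherwise. An *arm position* is a sampled position with exactly one light coordinate. For a light index $i$, let $h_i$ be the number of arm positions in its slice, and let $k_i$ be the number of other sampled positions there.

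Now assume Condition A. Given $\Lambda$ with $L\le\Lambda\le\log(p/\delta)$, set
$$J=a\log(p/\delta),\qquad K=J^2\delta e^{(1-\varepsilon/2)\Lambda},\qquad\Delta=dpJ/K.$$
Call a light index *weak* if
$$h_i\le a_3L\qquad\text{and}\qquad h_i+k_i\le a_3\Lambda.$$

**Proposition 1.** *Assume Condition A, and consider $\delta$-valid designs of size at most $dpJ$. For large $p$, each mode has at most $K\le\varepsilon p$ hubs. With probability $1-o(1)$, each mode has at most $\varepsilon p$ weak indices.*

*Proof.* The degrees in one mode sum to $|\mathbf\Omega|$, so the mode has at most $K$ hubs. Since $J=p^{o(1)}$, we have $K\le J^2p^{1-\varepsilon/2}\le\varepsilon p$ for large $p$.

Fix a realization in which mode $t$ has more than $\varepsilon p$ weak indices. Use Choice I with target mode $t$.

*(Step 1: Separating slices.)* A weak slice has at most $J$ sampled positions. It therefore shares a light index of another mode with at most $(d-1)J\Delta$ other slices. Greedy selection gives a set $I$ of weak slices, no two of which share such an index, with
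$$|I|\ge\frac{\varepsilon p}{dJ\Delta}=\frac{\varepsilon}{d^2}\,\delta e^{(1-\varepsilon/2)\Lambda}.\tag{A.3}$$

Let $f_i$ be the conditional probability that slice $i$ misses some color, given the labels of all hubs. For $i\in I$ these events are conditionally independent. By concavity of $\psi$,
$$\mathbb P_t(M_t\mid\mathbf\Omega)\ge\mathbb E\,\psi\Big(\sum_{i\in I}f_i\Big)\ge\frac1{|I|}\sum_{i\in I}\mathbb E\,\psi(|I|f_i).\tag{A.4}$$
This step needs no information about how the slices overlap at the hubs.

*(Step 2: One slice.)* We show that
$$\mathbb P\{f_i\ge e^{-k_i/a_2}\}\ge\psi\big(\varepsilon q\,e^{-h_i/a_2}\big).\tag{A.5}$$

For each of the $k_i$ non-arm positions $z$ of the slice, let $u_{z,c}$ be the conditional probability that $z$ is $c$-active, given the hub labels. Then $\mathbb Eu_{z,c}=1/a_0$. Since $z$ has a light coordinate outside mode $t$, we also have $u_{z,c}\le\max\{\pi,\omega\}\le\varepsilon$.

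Let $Q_c$ be the intersection of two events:

- no arm position of the slice is $c$-active;
- $\sum_zu_{z,c}\le k_i/a_1$.

Both events are decreasing in the color-$c$ indicators of the hubs. By Lemma 5, the first has probability at least $(1-1/a_0)^{h_i}$. By Markov's inequality, the second has probability at least $\varepsilon$. Recall that $1-u\ge e^{-u/(1-\varepsilon)}$ for $0\le u\le\varepsilon$. Lemma 5 now gives
$$\mathbb P(Q_c)\ge\varepsilon e^{-h_i/a_2},\qquad\mathbb P\Big(\bigcup_cQ_c\Big)\ge\psi\big(\varepsilon qe^{-h_i/a_2}\big).$$

On $Q_c$, the same lemma applied to the labels of the light indices gives
$$f_i\ge\prod_z(1-u_{z,c})\ge e^{-k_i/a_2}.$$
This proves (A.5).

*(Step 3: Conclusion.)* Put $x_i=\varepsilon qe^{-h_i/a_2}$ and $x_i'=|I|e^{-k_i/a_2}$. By (A.4) and (A.5),
$$\mathbb P_t(M_t\mid\mathbf\Omega)\ge\min_{i\in I}\psi(x_i)\psi(x_i')\ge\frac14\min_{i\in I}\min\{1,\ x_i,\ x_i',\ x_ix_i'\}.$$
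The first condition for weakness gives
$$x_i\ge\varepsilon^{d+2}re^{-(1-\varepsilon)L}=\varepsilon^{d+2}\delta e^{\varepsilon L}.$$
The second condition and (A.3) give
$$\min\{x_i',\ x_ix_i'\}\ge\varepsilon|I|e^{-(1-\varepsilon)\Lambda}\ge\frac{\varepsilon^2}{d^2}\,\delta e^{\varepsilon L/2}.$$

Since $\delta\to0$, the ratio $\mathbb P_t(M_t\mid\mathbf\Omega)/\delta$ tends to infinity, uniformly over the realizations considered. But $\mathbb P_t(M_t)\le2\delta$ by (A.1). These realizations therefore have probability $o(1)$. $\square$

### A.4. Proof of Theorem 2

Let a $\delta$-valid design have size $n$. Since $aL\,T(\theta)\le dpJ$, we may assume $n\le dpJ$. Put
$$\vartheta=\min\{\theta,d\}=\sum_ty_t\ge1,$$
and apply Proposition 1 with $\Lambda=\vartheta L$. There is a realization in which every mode $t$ has at least $p_t-2\varepsilon p$ indices that are light and not weak.

We distribute charge from the sampled positions to the light indices. An arm position gives 1 to its light index. Any other position gives $y_t/\vartheta$ to its mode-$t$ index, for each $t$ in which that index is light. No position gives more than 1 in total.

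A light index $i$ of mode $t$ receives $h_i+y_tk_i/\vartheta$. If it is not weak, then $h_i>a_3L$ or $h_i+k_i>\vartheta a_3L$. Since $y_t\le1\le\vartheta$, it receives at least $y_ta_3L$ in either case. Hence
$$n\ge a_3L\sum_ty_t(p_t-2\varepsilon p)\ge(1-\varepsilon)^{2d+3}(1-2d\varepsilon)\,aL\,T(\theta).$$
Letting $\varepsilon\to0$ proves the lower bound. Theorem 1 gives the matching upper bound. $\square$

### A.5. Proof of Theorem 3

Here $L=o(\log p)$, so $\theta\to\infty$ and $n^*=(1+o(1))aL\sum_tp_t$. Let $n$ be the size of the design, and apply Proposition 1 with
$$\Lambda=L+\frac{n}{\varepsilon a_3p}=o(\log p).$$
Let $H_t$ be the set of hubs of mode $t$. Then $|H_t|\le K\le J^2e^\Lambda=p^{o(1)}$. If $H_t$ is empty, add an arbitrary index to it.

In each mode, at most $\varepsilon p$ indices have degree above $a_3\Lambda$. So with probability $1-o(1)$, all but $3\varepsilon p$ indices of each mode are light and satisfy $h_i>a_3L$. The number of arm positions is then at least
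$$a_3L\sum_t(p_t-3\varepsilon p),$$
which exceeds $(1-\zeta)n^*$ for small $\varepsilon$ and large $p$. Every arm position lies on a fiber through $H_1\times\dots\times H_d$. $\square$

### A.6. Proof of Theorem 4

Write $\varphi_u(g)$ for the analogue of $\varphi(g)$ with coupons of probability $u$. It is continuous in $u$.

*Part 1.* Use Choice II. Since $\pi\to1/a$ as $\varepsilon\to0$, we may assume $\varphi_\pi(g)>d\delta$. We may also assume that the design has size at most $(g+1)dp$. Take $\Delta=(g+1)d/\varepsilon$, so that each mode has at most $\varepsilon p$ hubs.

Suppose that in some realization, mode $t$ has more than $\varepsilon p$ light indices with $h_i\le g$. Greedy selection gives a set $I$ of them to which (A.4) applies, with $|I|\ge\varepsilon p/(d\Delta^2)\to\infty$.

For $i\in I$, the arm positions of slice $i$ involve at most $g$ hubs of mode $t'$. With probability at least $\varphi_\pi(g)$, these hubs omit some color $c$. On that event, the slice misses $c$ whenever all its light indices outside mode $t$ are inactive for $c$. Thus
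$$f_i\ge\min\{1-\pi,1-\omega\}^{d\Delta},$$
which is a positive constant. By (A.4), $\mathbb P_t(M_t\mid\mathbf\Omega)\ge\varphi_\pi(g)-o(1)$.

If every realization had such a mode, then $\sum_t\mathbb P_t(M_t)\ge\varphi_\pi(g)-o(1)$. This contradicts (A.1), because $\eta\to0$. Some realization therefore has at least $(g+1)\sum_t(p_t-2\varepsilon p)$ arm positions. Let $\varepsilon\to0$.

*Part 2.* Choose $\varepsilon$ so that $u=(1-\varepsilon)^{d-1}/a$ satisfies $d\varphi_u(g)<\delta$. The argument in Step 1 of Section A.1, with Lemma 2(i), bounds the failure probability of the Cross by
$$d\varphi_u(g)+dr\,e^{-\varepsilon^2m/(2a)}.$$
This is less than $\delta$ when $m$ is a large constant. $\square$

### A.7. Proof of Theorem 5

*Upper bound.* Read $\lceil a\log(2dr/\delta)\rceil$ independent uniform fibers in each mode. By Lemma 2, they span all $d$ column spaces, except with probability $\delta/2$.

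Also read $\lceil a^d\log(2r^d/\delta)\rceil$ independent uniform entries. The matrix $U_1\otimes\dots\otimes U_d$ has $r^d$ orthonormal columns and squared row norms at most $a^d/\prod_tp_t$. By Lemma 2, these entries determine the core, except with probability $\delta/2$.

*First lower bound.* Fix $\varepsilon$ as in Section A.2, and take $C$ so large that $\eta\le\delta$. Use Choice II with target mode 1. Every realization has a mode-1 slice with at most $n/p$ sampled positions. Since $a_0\ge2$, (A.1) and (A.2) give
$$\psi\big(re^{-2n/(pa_0)}\big)\le2\delta.$$
Hence $n\ge\frac12pa_0\log(r/(4\delta))\ge c\,apL$.

*Second lower bound.* We show that $n\ge c\,a^dL$. If $a_0<1/\varepsilon$, this follows from the first bound. Otherwise put $q=\max\{1,\lfloor\varepsilon r/d\rfloor\}$, so that $dq\le r$ and $q/a_0\le\varepsilon$.

Name $dq$ of the $r$ columns by the pairs $(s,c)$ with $s\le d$ and $c\le q$. Independently give every index of every mode at most one color, each color having probability $1/a_0$. In $F_s$, an index of color $c$ has $\pm\sqrt{a_0}$ in column $(s,c)$ and zero elsewhere. An uncolored index has zero in the columns $(s,1),\dots,(s,q)$ and $\pm1$ elsewhere. All signs are independent and uniform.

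Lemma 4 applies. The conditions on the rows are immediate. If a fixed coordinate of a fiber is colored, only one column contributes to (B.1), and it contributes at most $a_0$. Otherwise the sum is at most $r$.

Add to the resulting tensor the perturbation
$$\sum_{c=1}^qz_c\,F_1[:,(1,c)]\otimes\dots\otimes F_d[:,(d,c)],$$
where the $z_c$ are independent and uniform on $[0,z_0]$. The mode-$s$ fibers remain in the column space of $F_s$. The inequalities in Lemma 4 are strict, and the $F_s$ take finitely many values. So for small $z_0>0$, the perturbed tensor lies in $\mathcal F$ on the event of that lemma.

If no sampled position has all $d$ coordinates of color $c$, the observations do not depend on $z_c$. The argument for (A.1), together with Lemma 5, gives
$$\psi\big(q(1-a_0^{-d})^n\big)\le2\delta.$$
Hence $n\ge\frac12a_0^d\log(q/(4\delta))$. Since $q\ge\max\{1,\varepsilon r/(2d)\}$ and $\delta\le1/10$, this is at least $c\,a^dL$. $\square$

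## B. Technical Lemmas

**Lemma 1 (Matrix Chernoff bound; Tropp, 2011, 2012).** *Let $Y$ be a sum of positive semidefinite $r\times r$ matrices of norm at most $R$. Suppose the summands are independent, or are sampled uniformly without replacement from a finite family. With $\mu=\lambda_{\min}(\mathbb EY)$ and $0<\varepsilon<1$,*
$$\mathbb P\{\lambda_{\min}(Y)\le(1-\varepsilon)\mu\}\le r\,e^{-\varepsilon^2\mu/(2R)}.$$

**Lemma 2.** *Let $(v_x)_{x\in E}$ be a finite family in $\mathbb R^k$ with $\|v_x\|^2\le R$ and $\sum_xv_xv_x^\top\succeq\lambda I$. Put $u=\lambda/(R|E|)$.*

*(i) The probability that $g$ independent uniform draws fail to span $\mathbb R^k$ is at most the probability that $g$ draws miss one of $k$ coupons of probability $u$ each. In particular, it is at most $k(1-u)^g$.*

*(ii) If each vector is kept independently with probability $\nu$, the kept vectors fail to span with probability at most $ke^{-\nu\lambda/R}$.*

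*Proof.* Let $P$ project onto the orthogonal complement of a subspace of codimension $j$. Then $\sum_x\|Pv_x\|^2\ge j\lambda$, so at least $j\lambda/R$ of the vectors lie outside the subspace. A draw therefore lowers the codimension of the current span from $j$ to $j-1$ with probability at least $ju$. The number of missing coupons falls from $j$ to $j-1$ with probability exactly $ju$. Coupling the two processes proves (i).

For (ii), take a Poisson number of draws with mean $\nu|E|$. Each vector is then included independently with probability $1-e^{-\nu}\le\nu$. Averaging the bound in (i) gives the claim. $\square$

**Lemma 3.** *Let $\mathbf X\in\mathcal F$, and let $E_s$ be a set of mode-$s$ indices for each $s\ne t$. The rows of $\sqrt{P_t}\,V_t$ indexed by $\prod_{s\ne t}E_s$ satisfy the hypotheses of Lemma 2 with $R=a$ and $\lambda=\prod_{s\ne t}w(E_s)$.*

*Proof.* We have $V_t=(\bigotimes_{s\ne t}U_s)Q$ for a matrix $Q$ with orthonormal columns. The sum of the outer products of the given rows is
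$$Q^\top\Big(\bigotimes_{s\ne t}p_sU_s[E_s]^\top U_s[E_s]\Big)Q\succeq\lambda I.$$
The norm bound is (2.1). $\square$

**Lemma 4.** *Let each $F_s\in\mathbb R^{p_s\times r}$ have independent rows, with second moment matrices at least $(1-\varepsilon)I$ and squared norms at most $a_0$. Suppose that, for every mode $u$ and all indices $(i_s)_{s\ne u}$,*
$$\sum_{c=1}^r\prod_{s\ne u}F_s[i_s,c]^2\le a_0.\tag{B.1}$$
*Then, except with probability $\eta$, all $F_s$ have rank $r$, and $\sum_c\bigotimes_sF_s[:,c]$ lies in $\mathcal F$ with strict inequalities in (2.1).*

*Proof.* By Lemma 1, except with probability $\eta$, we have $F_s^\top F_s\succeq(1-\varepsilon)^2p_sI$ for all $s$. The mode-$u$ matricization is $F_uN^\top$, where column $c$ of $N$ is $\bigotimes_{s\ne u}F_s[:,c]$. The matrix $N^\top N$ is a principal submatrix of $\bigotimes_{s\ne u}F_s^\top F_s$, so
$$N^\top N\succeq(1-\varepsilon)^{2d-2}P_uI.$$
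The matricization therefore has rank $r$, and its singular subspaces are the column spaces of $F_u$ and $N$.

For a matrix $N$ of full column rank, row $\xi$ of an orthonormal basis of its column space has squared norm at most $\|N[\xi]\|^2/\lambda_{\min}(N^\top N)$. Apply this to $F_u$ and to $N$. Both left sides in (2.1) are then at most $(1-\varepsilon)^2a$. $\square$

**Lemma 5.** *Suppose that indices receive independent labels. Each index is either active for at most one color, or active for the colors independently.*

*(i) Events that are decreasing in the indicators of one color satisfy $\mathbb P(\bigcap_jE_j)\ge\prod_j\mathbb P(E_j)$.*

*(ii) If $Q_c$ is a decreasing event in the indicators of color $c$, then $\mathbb P(\bigcup_cQ_c)\ge\psi(\sum_c\mathbb P(Q_c))$.*

*Proof.* The indicators of one color are independent, so (i) is the inequality of Harris (1960).

For (ii), zero-one variables with sum at most one are negatively associated, and so is a union of independent negatively associated families (Joag-Dev and Proschan, 1983; Dubhashi and Ranjan, 1998). The complements of the $Q_c$ are increasing events in disjoint subfamilies. Negative association then gives
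$$\mathbb P\Big(\bigcap_cQ_c^{\,\mathrm c}\Big)\le\prod_c\big(1-\mathbb P(Q_c)\big)\le\exp\Big(-\sum_c\mathbb P(Q_c)\Big).\qquad\square$$
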